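# Taming the Exponential State Space: Learning Approximate Nash Equilibria with Near-Optimal Welfare in Markov Congestion Games with $k$-Subset Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov congestion game, each of $F$ facilities has one of $S$ states, which evolves with the load that $n$ players place on it. Both the action set and the joint state space are exponentially large. Dong et al. (2023) asked whether their guarantees for online congestion games extend to this model. We study the case where every player may pick any $k\le F/2$ facilities at each of $H$ steps, and states and loads are public. The rewards and transitions are unknown and arbitrary.

We give CongestShare, a decentralized polynomial-time algorithm with semi-bandit feedback. When all players run it for $T$ episodes, the Nash regret and the per-player loss against the *optimal* social welfare are both
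$$O\Big(\sqrt{\log(2kH)/k}+1/H\Big)\,kHT+\tilde O\big(kFSH^2\sqrt{nT}+kn^3F^2S^2H^2\big),$$
where $kHT$ is the largest possible reward. The policies use one bit of memory and need not be subgame perfect. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm improves the worst-case welfare term $\sqrt{\log(2kH)/k}$ by more than a constant factor. The common action set is also essential. If one of two players is barred from $k$ facilities, keeping individual regret below a small constant times $kHT$ is $\mathsf{PSPACE}$-hard, even for large $k$ and $H$.

## 1 Introduction

Congestion games model players who compete for shared facilities. In many applications, a facility remembers how it was used: a server builds up a backlog, a battery drains, and an overused fishing ground may never recover. The Markov congestion games of Cui et al. (2022) capture this by giving each facility a state whose transitions depend on its load.

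For games without states, Dong et al. (2023) pursued low individual regret, convergence to Nash equilibrium and high social welfare, all without paying for the $\binom Fk$ actions. Their algorithm CongestEXP has regret $O(kF\sqrt T)$ under semi-bandit feedback. It attains the price-of-anarchy welfare bound in smooth games, and with full information it converges locally to a strict equilibrium. They left the Markov model open.

States bring three new obstacles. There are $S^F$ joint states, so a general policy cannot be written down. The game need not have a potential function. Finally, a player can cause irreversible damage, so the effect of a deviation may last for the whole episode.

In this paper, we show that two assumptions of Dong et al. overcome these obstacles: all players have the same action set, and any $k$ facilities form an action. We also assume that $k\le F/2$ and that states and loads are public. Our results are as follows.

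1. In self-play, a decentralized polynomial-time algorithm learns policies that are approximately Nash and approximately socially optimal (Theorem 1). The limiting error, as a fraction of the reward range, is $O(\sqrt{\log(2kH)/k}+1/H)$. It does not depend on $n$, $F$ or $S$, and it vanishes when $H$ and $k/\log H$ grow. No mixing, monotonicity or potential structure is needed.
2. The first error term in the welfare guarantee is optimal for polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 2). The hard instances range from $k=\Theta(\log H)$ to $k=H^{\Omega(1)}$.
3. If the action sets differ slightly, even a small constant normalized regret is $\mathsf{PSPACE}$-hard to achieve, already for two players (Theorem 3).

The positive result rests on a property of the one-shot game. Suppose $n-1$ players play a symmetric equilibrium *as though the last player were absent*. Then the last player cannot earn more than the average reward. This holds in every state, so she cannot obtain more than a $1/n$ share of the optimum however she steers the facilities. Finding an equilibrium thus reduces to cooperative planning, which can be done at the facility level.

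## 2 Related works

**Learning in online congestion games.** For games without states, Cui et al. (2022), Panageas et al. (2023) and Dadi et al. (2024) bound the Nash regret polynomially in $n$ and $F$. Michou et al. (2026) prove last-iterate convergence in symmetric games with observed loads.

For Markov congestion games, Cui et al. obtain sublinear Nash regret with a centralized algorithm that solves a large matrix game at every joint state. Etesami (2026) gives decentralized algorithms that rely on approximate potential structure. Our algorithm needs neither exponential time nor a potential, and it also approaches the optimal welfare. In exchange, it needs $k$-subset actions, public loads and one bit of memory.

Foster et al. (2023) show that independent no-regret learning is hard in tabular Markov games. Theorem 3 concerns factored states, and it holds even for correlated play and Markov deviations.

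**Repeated games and unbeatable strategies.** Trigger strategies as approximate equilibria of long finite games go back to Radner (1980). They can be computed efficiently in two-player repeated games (Littman and Stone, 2005), while the general three-player problem is hard (Borgs et al., 2010). Brafman and Tennenholtz (2005) use symmetry to sustain optimal welfare while learning a repeated game without states. Ashlagi et al. (2007) study learning equilibria in resource selection games.

Strategies that no single deviator can outperform were studied by Schaffer (1988). Duersch et al. (2014) relate unbeatability to potential functions for two players. Lemma 1 identifies such a strategy in $n$-player congestion games.

**Restless bandits.** With one player, our model is a finite-horizon restless bandit. Exact planning in restless bandits is $\mathsf{PSPACE}$-hard (Papadimitriou and Tsitsiklis, 1999). The relaxation of Whittle (1988) is asymptotically tight for finite horizons and many arms (Brown and Smith, 2020).

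We combine this relaxation with the derandomized rounding of Raghavan (1988) and with standard optimistic planning (Jaksch et al., 2010; Rosenberg and Mansour, 2019; Xiong et al., 2022). Signalling through actions is borrowed from multi-player bandits (Boursier and Perchet, 2019). Theorem 2 is in the spirit of hardness results for packing and discrepancy (Chekuri and Khanna, 2004; Charikar et al., 2011).

## 3 Problem Formulation

### 3.1 Markov congestion game

There are $n$ players and $F$ facilities, and an episode has $H$ steps. Facility $f$ has a state in $[S]$ and starts every episode in a fixed, known state $s_1^f$. At each step the players simultaneously choose sets $a_1,\dots,a_n$ of $k$ facilities. The *load* of $f$ is $\ell^f=|\{i:f\in a_i\}|$.

A *cell* is a tuple $c=(f,h,s,\ell)$ of a facility, a step, a state and a load. There are $C=(n+1)FSH$ cells. When a facility is in cell $c$, each of its users receives a reward in $[0,1]$ drawn from a distribution with mean $r(c)$. We set $r(c)=0$ when $\ell=0$. The next state of the facility is drawn from $P(\cdot\mid c)$, independently across facilities.

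**Assumption 1.** Every player may choose any $k$ facilities, and $1\le k\le F/2$.

### 3.2 Nash equilibrium and social welfare

A policy maps a player's observations within the episode to a distribution over actions. It is *Markov* if it depends only on the step and the joint state. Let $V_i(\pi)\in[0,kH]$ be the expected total reward of player $i$ under the joint policy $\pi$.

**Definition 1 (Nash gap).** The Nash gap of $\pi$ is
$$\operatorname{gap}(\pi)=\max_i\Big(\sup_{\pi_i'}V_i(\pi_i',\pi_{-i})-V_i(\pi)\Big),$$
where $\pi_i'$ ranges over all history-dependent policies.

The social welfare is $W(\pi)=\sum_iV_i(\pi)$. Its maximum over all joint policies, including centrally coordinated ones, is $\mathrm{OPT}$.

### 3.3 Online Markov congestion game

The players play $T$ episodes without knowing $r$ or $P$.

**Assumption 2.** Each player knows her index and the parameters $n,F,k,S,H,T$. She sees all states before a step and all loads after it. She sees rewards only on the facilities she used (semi-bandit feedback).

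There is no separate communication channel and no shared randomness. Let $\pi^t$ be the joint policy of episode $t$.

**Definition 2 (Regrets).**
$$\operatorname{NashRegret}(T)=\sum_{t=1}^T\operatorname{gap}(\pi^t),\qquad \operatorname{WelfareRegret}(T)=\frac1n\sum_{t=1}^T\big(\mathrm{OPT}-W(\pi^t)\big),$$
$$\operatorname{Regret}_i(T)=\sup_{\pi_i'}\sum_{t=1}^T\big(V_i(\pi_i',\pi^t_{-i})-V_i(\pi^t)\big).$$

Clearly $\operatorname{Regret}_i(T)\le\operatorname{NashRegret}(T)$. Our bounds use the quantity
$$\delta=\min\Big\{1,\sqrt{2\ln(2kH)/k}\Big\}.$$

## 4 Algorithm

Algorithm 1 works in epochs. Lines 1, 2 and 3(a) are deterministic functions of common data, so all players obtain the same results from them.

> **Algorithm 1: CongestShare.** Input: failure probability $p\in(0,1)$. Repeat until $T$ episodes have been played.
>
> 1. Form the estimates (1) and solve the linear program (2).
> 2. Round its solution to a table, as in Lemma 3.
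> 3. Play *regular episodes*, each starting with the alarm off. At every step:
>    - (a) If the alarm is off, compute the planned loads and play the action dealt to you. Turn the alarm on if the observed loads differ from the plan.
>    - (b) If the alarm was already on, sample privately from an approximate symmetric equilibrium of the current one-shot game with $n-1$ players.
> 4. End the epoch after an episode in which the total visit count of some cell $c$ reaches $\max\{1,2N(c)\}$.
> 5. Exchange reward counters in *signalling episodes*.

**Estimates.** Only regular episodes produce data. Visits and transitions are public. At each visit to a cell with positive load, its lowest-indexed user converts her reward $R$ into a bit with mean $R$. She adds this bit to a private counter for the cell.

In line 5 the players take turns sending their $C$ counters, one bit per step. The sender chooses between two fixed actions while the others play a fixed action, so the loads reveal the bit.

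Let $N(c)$ be the number of visits to $c$ before the current epoch. Let $\hat r(c)$ and $\hat P(\cdot\mid c)$ be the empirical estimates, with fixed defaults when $N(c)=0$. Put $\iota=S+\lceil\ln(8CT/p)\rceil$. Let $b(c)$ be $\sqrt{\iota/\max\{1,N(c)\}}$, rounded up to a power of two and capped at $1$. The optimistic reward is
$$\bar r(c)=\min\{1,\hat r(c)+b(c)\}.\tag{1}$$

**Linear program.** The variables are $z(c,s')\ge0$, and we write $z(c)=\sum_{s'}z(c,s')$. Let $\Lambda$ be the value of
$$
\begin{aligned}
\max\ &\sum_{c=(f,h,s,\ell)}\ell\,\bar r(c)\,z(c)\\
\text{s.t. }&\sum_\ell z(f,1,s,\ell)=\mathbb I\{s=s_1^f\}&&\forall f,s,\\
&\sum_\ell z(f,h+1,s',\ell)=\sum_{s,\ell}z\big((f,h,s,\ell),s'\big)&&\forall f,s',\ h<H,\\
&\sum_{f,s,\ell}\ell\,z(f,h,s,\ell)=nk&&\forall h,\\
&\sum_{s'}\big|z(c,s')-\hat P(s'\mid c)z(c)\big|\le2b(c)z(c)&&\forall c.
\end{aligned}\tag{2}
$$
Auxiliary variables make the last constraint linear. The program is feasible, as one can fix the loads and use $\hat P$. Also $\Lambda\le nkH$. An optimal solution defines the kernels $\tilde P(s'\mid c)=z(c,s')/z(c)$, with $\tilde P(\cdot\mid c)=\hat P(\cdot\mid c)$ when $z(c)=0$.

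**Tables and plans.** A *table* marks each facility as *active* or *reserve*. It gives each active facility a requested load in $\{0,\dots,n\}$ for each step and local state. Let $X$ be the sum of the current requests and $M$ the number of reserves. If
$$X\le nk\le X+nM,\tag{3}$$
all requests are granted, and the remaining load fills the reserves in index order, at most $n$ on each. Otherwise the first $k$ facilities receive load $n$. We call this rule the *plan* of the table.

**Dealing.** Sort the facilities by decreasing $\bar r$ at their planned loads, and list each facility $f$ consecutively $\ell^f$ times. Player $i$ receives entries $i,i+n,\dots,i+(k-1)n$.

**Alarm.** In line 3(b), facility $f$ is treated as paying $\bar r(f,h,s^f,\ell)$ at load $\ell$. The players use the distribution computed by the deterministic procedure of Lemma 1(ii). The alarm is not needed when $n=1$, and it is never raised in self-play.

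## 5 Theoretical Results

### 5.1 Nash regret and social welfare with polynomial dependency on $F$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and all players run Algorithm 1. With probability at least $1-p$,*
$$\operatorname{NashRegret}(T)\le\Big(5\delta+\frac1H\Big)kHT+E(T),\qquad \operatorname{WelfareRegret}(T)\le3\delta\,kHT+E(T),$$
*where*
$$E(T)=36\,kFH^2\sqrt{nST\iota}+knC^2(1+\log_2T)^2.$$
*The first bound also holds for every $\operatorname{Regret}_i(T)$. Each player uses time $\operatorname{poly}(n,F,S,H,\log(T/p))$ per episode.*

The leading statistical term has the same $kF\sqrt T$ dependence as the bound of Dong et al. Suppose $H\ge1/\epsilon$ and $k\ge2\ln(2kH)/\epsilon^2$. Then after $\operatorname{poly}(n,F,S,H,1/\epsilon,\log(1/p))$ episodes, the average Nash gap and welfare loss are at most $7\epsilon kH$. The welfare benchmark is $\mathrm{OPT}$ itself, with no price-of-anarchy factor.

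**Technical highlight of Theorem 1.** The usual way to deter a deviator is to hold her to her minimax value. Here that means solving a dynamic game on $S^F$ states, including states that the players have never visited. We bound her *share* of the total reward instead, one step at a time.

Consider a one-shot game with $n\ge2$ players, any common family $\mathcal A$ of $k$-subsets, and rewards $\rho^f:[n]\to[0,1]$. For a distribution $\omega$ on $\mathcal A$ with facility marginals $q$, define
$$g_f(x)=\mathbb E\,\rho^f\big(1+\operatorname{Bin}(n-2,x)\big),\qquad \Delta(\omega)=\max_{a\in\mathcal A}\sum_f\big(\mathbb I\{f\in a\}-q_f\big)g_f(q_f).$$
Thus $\Delta(\omega)\ge0$ is the Nash gap when there are only $n-1$ players and all of them use $\omega$.

**Lemma 1.** *Let $u_j$ be the reward of player $j$ in the $n$-player one-shot game.*

*(i) If all players except $i$ sample independently from $\omega$, then for every action of $i$,*
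$$\mathbb E\Big[u_i-\frac1n\sum_ju_j\Big]\le\Delta(\omega).$$

*(ii) Some $\omega$ has $\Delta(\omega)=0$. Under Assumption 1, an $\omega$ with $\Delta(\omega)\le1$ can be computed in deterministic polynomial time.*

*Proof.* (i) Fix $j\ne i$, and let $\ell^f_{-ij}$ count the users of $f$ other than $i$ and $j$. A facility used by both players, or by neither, contributes nothing to $u_i-u_j$. Hence
$$u_i-u_j=\sum_f\big(\mathbb I\{f\in a_i\}-\mathbb I\{f\in a_j\}\big)\,\rho^f(1+\ell^f_{-ij}).$$
The variable $\ell^f_{-ij}$ is $\operatorname{Bin}(n-2,q_f)$ and independent of $a_j$. So $\mathbb E[u_i-u_j]\le\Delta(\omega)$. Sum over $j\neq i$ and divide by $n$.

(ii) The symmetric potential $G(q)=\sum_f\int_0^{q_f}g_f(x)\,dx$ takes values in $[0,k]$. At its maximum over feasible marginals, the first-order condition gives $\Delta=0$.

For the algorithm, start from a fixed action. While $\Delta(\omega)>1$, let $a$ consist of the $k$ facilities with the largest $g_f(q_f)$. Replace $\omega$ by its mixture with $a$, giving $a$ weight $\eta=1/(2nk)$. Each $g_f$ is $n$-Lipschitz and $\|\mathbf 1_a-q\|_2^2\le2k$, so $G$ increases by at least $\eta-nk\eta^2=1/(4nk)$. There are therefore at most $4nk^2$ iterations. ∎

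The next lemma shows that equal shares can be approximated without a lottery.

**Lemma 2.** *For any loads in $\{0,\dots,n\}$ with sum $nk$, dealing gives each player $k$ distinct facilities. Each player's $\bar r$-reward is within $1$ of the average over the players.*

*Proof.* A facility occupies at most $n$ consecutive entries, so no player receives it twice. Let $v_1\ge\dots\ge v_{nk}$ be the listed rewards. Player $1$ has the largest total and player $n$ the smallest. Since $v_{jn}\ge v_{jn+1}$, these totals differ by at most $v_1\le1$. ∎

Write $\bar W_Q$ for the expected total $\bar r$-reward of all players when transitions follow $Q$.

**Lemma 3.** *Under Assumption 1, an optimal solution of (2) can be rounded in deterministic polynomial time to a table whose plan satisfies $\bar W_{\tilde P}\ge\Lambda-3\delta nkH$.*

Lemmas 1 and 2 hold a deviator to about $\Lambda/n$. Lemmas 2 and 3 give a conforming player about $\Lambda/n$. We apply Lemma 1 to the optimistic rewards, so the punishment works even in unexplored cells. The proofs of Lemma 3 and Theorem 1 are in Appendices A and B.

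**Other common action sets.** The $k$-subset structure is used for efficient computation and for dealing. The existence of a socially optimal approximate equilibrium is more general.

**Proposition 1.** *Let all players share an arbitrary family of $k$-subsets. Suppose they observe states and loads, and see a fresh public random permutation of $[n]$ before each step. Then some joint policy has welfare $\mathrm{OPT}$ and Nash gap at most $2k$, for every $H$.*

*Proof.* Assume $n\ge2$. Follow an optimal deterministic Markov joint policy, assigning its $n$ actions by the permutation. After the first deviation, use a distribution with $\Delta=0$ at each step. A conforming player earns $\mathrm{OPT}/n$.

Now let $i$ deviate. Let $e_h$ be her planned reward minus the planned average at step $h$. It has mean zero given the past, and the past determines whether she has already deviated. So the sum of $e_h$ over all steps not preceded by a deviation has mean zero.

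Her actual excess over the average equals $e_h$ before her first deviation, and differs from $e_h$ by at most $2k$ at that step. Afterwards its conditional mean is nonpositive by Lemma 1. Total welfare is at most $\mathrm{OPT}$, so she earns at most $\mathrm{OPT}/n+2k$. ∎

### 5.2 Necessity of the approximation error

The bounds of Theorem 1 contain a term linear in $T$. We show that efficiency forces such a term. An *efficient learner* is a randomized algorithm that receives the full description of the game and controls all players. It plays a number $T\ge1$ of episodes determined by its input, in total time polynomial in the input size. It may correlate the players' policies.

**Theorem 2.** *There is a constant $\alpha>0$ such that the following holds for every fixed $n\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner guarantees*
$$\mathbb E[\operatorname{WelfareRegret}(T)]\le\alpha\,\delta\,kHT$$
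*on all games that satisfy Assumption 1 and have two states per facility and deterministic transitions. For $n=1$, the same holds for Nash regret and individual regret.*

The proof, in Appendix C, allows $k$ to range from $\Theta(\log H)$ to $H^{\Omega(1)}$. In this range the welfare error of Theorem 1 is optimal up to a constant factor.

**Remark 1 (memory and the term $1/H$).** Take $n=2$, $S=1$ and $F=2k$. Let $k$ *good* facilities pay $1$ at load one and $1/2$ at load two, and let the others pay $1/4$. Then $\mathrm{OPT}=5kH/4$.

Under Markov policies, a player who switches to the good facilities gains at least $1/4$ for each other facility she gives up. Hence $W\le kH+2\operatorname{gap}$, and
$$\operatorname{gap}+\tfrac12(\mathrm{OPT}-W)\ge kH/8.$$
So some memory is necessary to obtain both guarantees. If only the last step pays, the same argument gives $k/8$ for all policies. An error of order $1/H$ is therefore also unavoidable in one of the two guarantees.

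**Remark 2 (arbitrary opponents).** Unlike the regret bound of Dong et al., Theorem 1 concerns self-play. Some restriction on the opponents is necessary.

Take $n=H=2$, and let each facility store its first load. Only the second step pays, and only on $k$ fixed facilities, which pay $1$ at load one and $0$ at load two. The opponent's first action is fixed, so the state reveals the learner's first action. The opponent vacates the paying facilities if that action equals a uniformly random secret $k$-subset, and occupies them otherwise. In $T\le\frac12\binom Fk$ episodes, the learner finds the secret with probability at most $1/2$. Her expected regret is at least $kT/2$.

### 5.3 Hardness without a common action set

**Theorem 3.** *There are constants $\epsilon_0>0$ and $S_0$ such that the following holds. Consider two-player games with deterministic transitions and $S\le S_0$. Player 2 may choose any $k$ facilities, and player 1 may choose any $k$ facilities outside a fixed set of size $k$. Unless $\mathsf{PSPACE}=\mathsf{BPP}$, no efficient learner guarantees*
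$$\mathbb E[\operatorname{Regret}_i(T)]\le\epsilon_0\,kHT\qquad\text{for }i=1,2$$
*on all such games. This remains true if only Markov deviations count, and if $k$ is any prescribed polynomially bounded, efficiently computable function of $H$.*

For example, take $k=H$. With a common action set, the error in Theorem 1 tends to zero. Barring one player from $k$ facilities makes a constant error intractable.

**Technical challenge.** We reduce from the probabilistically checkable debates of Condon et al. (1995), in which two players take turns setting bits. A facility cannot tell who used it. Moreover, a player who may choose any $k$ facilities can announce different values of a bit to different facilities.

We arrange that interfering with an honest announcement costs at least as much as it gains. We also let the opponent challenge half of the facilities for each value of the bit. A unanimous announcement then wastes half of her challenges, while each dissenting facility gives her one more. The proof is in Appendix D.

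## 6 Conclusion

When all players choose among the same $k$-subsets and observe states and loads, they can learn an approximate Nash equilibrium with near-optimal welfare in polynomial time. The error vanishes when $H$ and $k/\log H$ are large. Under standard complexity assumptions, the welfare error has the best possible worst-case order, and the common action set cannot be dropped.

Several questions remain. Our equilibria rely on a punishment that need not be credible, and we do not know whether subgame-perfect ones can be computed efficiently. We use public loads both to detect deviations and to share data. Finally, we have not extended the almost exponential local convergence of CongestEXP to the Markov setting.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- I. Ashlagi, D. Monderer, M. Tennenholtz. Learning equilibrium in resource selection games. *AAAI*, 2007.
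- C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. *Games Econ. Behav.*, 2010.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- R. Brafman, M. Tennenholtz. Optimal efficient learning equilibrium: Imperfect monitoring in symmetric games. *AAAI*, 2005.
- D. Brown, J. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.
- M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
- C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 2004.
- A. Condon, J. Feigenbaum, C. Lund, P. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago J. Theor. Comput. Sci.*, 1995.
- Q. Cui, Z. Xiong, M. Fazel, S. Du. Learning in congestion games with bandit feedback. *NeurIPS*, 2022.
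- L. Dadi, I. Panageas, S. Skoulakis, L. Viano, V. Cevher. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628, 2024.
- J. Dong, J. Wu, S. Wang, B. Wang, W. Chen. Taming the exponential action set: Sublinear regret and fast convergence to Nash equilibrium in online congestion games. arXiv:2306.13673, 2023.
- P. Duersch, J. Oechssler, B. Schipper. When is tit-for-tat unbeatable? *Int. J. Game Theory*, 2014.
- S. R. Etesami. High-probability Nash regret for decentralized learning in Markov $\alpha$-potential games. arXiv:2609.14959, 2026.
- D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- M. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 2005.
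- K. Michou, M. Kontalexi, D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861, 2026.
- I. Panageas, S. Skoulakis, L. Viano, X. Wang, V. Cevher. Semi bandit dynamics in congestion games: Convergence to Nash equilibrium and no-regret guarantees. *ICML*, 2023.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.
- R. Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. *J. Econ. Theory*, 1980.
- P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *JCSS*, 1988.
- A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- M. Schaffer. Evolutionarily stable strategies for a finite population and a variable contest size. *J. Theor. Biol.*, 1988.
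- P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- G. Xiong, J. Li, R. Singh. Reinforcement learning augmented asymptotically optimal index policy for finite-horizon restless bandits. *AAAI*, 2022.

# Appendix

## A Proof of Lemma 3

If $\delta=1$, any table works. Assume $\delta<1$. Then $k\ge2$ and $\delta^2k=2\ln(2kH)\ge2$.

**A lower bound for any table.** Consider the *virtual process* in which every active facility always receives its request and evolves under $\tilde P$. Let $X_h$ be the total request at step $h$, and let $B_h$ be the event that (3) fails at that step. Let $Y$ be the total $\bar r$-reward generated by the active facilities. Define
$$J=Y-\sum_{h=1}^H(X_h+nkH)\,\mathbb I\{B_h\}.$$

Couple the virtual process with the plan under $\tilde P$, so that the active facilities agree until the first failure. If no failure occurs, the plan earns at least $Y=J$. Otherwise $J\le0$, because
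$$Y\le\sum_hX_h\le nkH+\sum_hX_h\mathbb I\{B_h\}.$$
Rewards are nonnegative, so every table satisfies $\bar W_{\tilde P}\ge\mathbb EJ$.

**A random table.** Make each facility a reserve with probability $\delta$. For each $(f,h,s)$, draw the request $\ell$ with probability proportional to $z(f,h,s,\ell)$, taking $\ell=0$ if these all vanish. Make all these choices independently.

By the flow constraints and induction on $h$, an active facility visits each of its cells $c$ with probability $z(c)$ in the virtual process. The facilities are independent. Hence $\mathbb EY=(1-\delta)\Lambda$.

The quantities
$$X_h/n\qquad\text{and}\qquad F-M-X_h/n$$
are each sums of independent $[0,1]$ variables, one per facility. Their means are $(1-\delta)k$ and $(1-\delta)(F-k)$. Condition (3) fails exactly when the first exceeds $k$ or the second exceeds $F-k$.

By Bernstein's inequality, such a sum with mean $(1-\delta)K$ exceeds $K$ with probability at most $e^{-\delta^2K/2}$. Since $F-k\ge k$,
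$$\Pr[B_h]\le2e^{-\delta^2k/2}=\frac1{kH}.$$
Also $\mathbb EX_h^2\le n^2(k^2+k)\le2n^2k^2$. By Cauchy–Schwarz,
$$\mathbb E\big[(X_h+nkH)\mathbb I\{B_h\}\big]\le nk\sqrt{2/(kH)}+n\le2\delta nk.$$
Together with $\Lambda\le nkH$, this gives $\mathbb EJ\ge\Lambda-3\delta nkH$.

**Derandomization.** For any product distribution on table entries, $\mathbb EJ$ can be computed exactly in polynomial time. A forward recursion gives the law of each facility's state and request at each step. Convolution over the facilities then gives the law of $(X_h,M)$, which has at most $(nF+1)(F+1)$ values.

Fix the entries one at a time, always choosing a value that maximizes the conditional expectation of $J$. This expectation never decreases, so the final table has the required value. ∎

## B Proof of Theorem 1

**Confidence event.** Let $\mathcal G$ be the event that, in every epoch and cell,
$$|\hat r(c)-r(c)|\le b(c),\qquad \operatorname{TV}\big(\hat P(\cdot\mid c),P(\cdot\mid c)\big)\le b(c).$$
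Both inequalities are trivial when $b(c)=1$. Otherwise, apply the Azuma–Hoeffding inequality to the first $N$ samples of the cell, for the reward bit and for each of the $2^S$ sets of next states. A union bound gives
$$\Pr[\mathcal G^c]\le2(2^S+1)\,CT\,e^{-2\iota}\le p/2.$$
On $\mathcal G$, we have $r\le\bar r\le r+2b$ and $\operatorname{TV}(\tilde P(\cdot\mid c),P(\cdot\mid c))\le2b(c)$.

Assume $\mathcal G$ and fix a regular episode $t$.

**The program bounds every policy.** Take any joint policy, possibly history-dependent and correlated. Let $z(c,s')$ be its probability, under $P$, of visiting $c$ and moving to $s'$. This $z$ satisfies the flow constraints. It satisfies the load constraint because the loads always sum to $nk$. It satisfies the last constraint because $z(c,s')=z(c)P(s'\mid c)$. Therefore
$$\bar W_P\le\Lambda\ \text{ for every joint policy},\qquad \mathrm{OPT}\le\Lambda.\tag{4}$$

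**A deviating player.** Let player $i$ use any policy $\pi_i'$. Consider her $\bar r$-reward minus the average $\bar r$-reward at each step.

- Before she first departs from her dealt action, this excess is at most $1$ by Lemma 2.
- At her first departure, it is at most $k$. The loads then differ from the plan, so all other players raise the alarm.
- At each later step, its conditional mean is at most $1$ by Lemma 1, because the others use fresh private randomness.

When $n=1$ the excess is always zero. Using $r\le\bar r$ and (4), we obtain
$$V_i(\pi_i',\pi^t_{-i})\le\Lambda/n+H+k.\tag{5}$$

**A conforming player.** Let $\beta_t$ be the expected sum of $b(c)$ over the $FH$ cells visited by the plan under $P$.

Run the plan under $P$ and under $\tilde P$, coupling each facility's transition optimally while the joint states agree. The two runs separate with probability at most $2\beta_t$. Total rewards lie in $[0,nkH]$, so Lemma 3 gives
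$$\bar W_P\ge\Lambda-3\delta nkH-2nkH\beta_t$$
for the plan. Replacing $\bar r$ by $r$ costs each player at most $2\beta_t$. With Lemma 2, this gives
$$\frac{W(\pi^t)}n\ge\frac\Lambda n-3\delta kH-4kH\beta_t,\qquad V_i(\pi^t)\ge\frac\Lambda n-3\delta kH-H-4kH\beta_t.$$
Combining these bounds with (4), (5) and $\delta k\ge1$ yields
$$\operatorname{gap}(\pi^t)\le5\delta kH+k+4kH\beta_t,\qquad \frac{\mathrm{OPT}-W(\pi^t)}n\le3\delta kH+4kH\beta_t.\tag{6}$$

**Summing over regular episodes.** A cell is visited at most once per episode. At its $j$th visit, the stopping rule therefore ensures $\max\{1,N(c)\}\ge j/2$, so $b(c)\le2\sqrt{2\iota/j}$.

Let $N_T(c)$ be the final visit counts, which sum to at most $FHT$. The realized sum of the widths $b(c)$ is at most
$$4\sqrt{2\iota}\sum_c\sqrt{N_T(c)}\le4\sqrt{2\iota\,CFHT}\le8FH\sqrt{nST\iota}.$$
Each episode contributes a number in $[0,FH]$ with conditional mean $\beta_t$. By Azuma–Hoeffding, $\sum_t\beta_t$ exceeds the realized sum by more than $FH\sqrt{T\iota}$ with probability at most $p/2$. Outside this event,
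$$\sum_t\beta_t\le9FH\sqrt{nST\iota}.\tag{7}$$

**Signalling episodes.** Each cell ends at most $1+\log_2T$ epochs. Each exchange takes $nC\lceil\log_2(T+1)\rceil$ steps, which is a multiple of $H$. So there are at most $nC^2(1+\log_2T)^2/H$ signalling episodes. Each adds at most $kH$ to either regret. Together with (6) and (7), this proves both bounds.

**Running time.** Program (2) has polynomial size and rational coefficients of polynomial length. Rounding, dealing and the alarm distribution take polynomial time by Lemmas 1–3. ∎

## C Proof of Theorem 2

We use the following form of the PCP theorem (Arora et al., 1998). It follows by replacing each 3SAT clause with a constant-size one-in-three gadget (Schaefer, 1978).

**Fact 1.** *There is a constant $\gamma\in(0,1)$ such that, given a family $\mathcal E$ of triples on a ground set $U$, it is $\mathsf{NP}$-hard to distinguish the following cases.*

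- *Yes: some $I\subseteq U$ satisfies $|I\cap e|=1$ for every $e\in\mathcal E$.*
- *No: every $I\subseteq U$ satisfies $|I\cap e|\ne1$ for at least a $\gamma$ fraction of the triples.*

We may take $1/\gamma$ to be an integer. Let $N\ge\max\{|U|,|\mathcal E|\}$ be sufficiently large, and choose any integer $k$ with $16\gamma^{-2}\ln N\le k\le N$. Put
$$\theta=\sqrt{\ln N/k}\le\gamma/4,\qquad p_0=\tfrac14N^{-64/\gamma}.$$

**Lemma 4.** *Let $X\in\{0,1,2,3\}$ satisfy $\mathbb EX\ge1-\theta$ and $\Pr[X\ne1]\ge\gamma$. Then the sum of $k$ independent copies of $X$ exceeds $k$ with probability at least $p_0$.*

*Proof.* Let $\mu$ be the law of $X$ and let $\tau=\Pr[X\ge2]$. The bound on the mean gives $\Pr[X=0]\le\theta+2\tau$. Thus $\gamma\le\theta+3\tau$, and $\tau\ge\gamma/4$.

Let $\nu=(1-4\theta)\mu+4\theta\,\mu(\cdot\mid X\ge2)$. Its mean is at least $1+3\theta$ and its variance is at most $9/4$. Let $A$ be the event that the sum exceeds $k$. By Chebyshev's inequality, $\nu^{\otimes k}(A)\ge1-1/(4\theta^2k)\ge1/2$. Moreover,
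$$\mathbb E_\mu\big[(d\nu/d\mu)^2\big]=1+16\theta^2(1/\tau-1)\le e^{64\theta^2/\gamma}.$$
Cauchy–Schwarz gives $\frac14\le\mu^{\otimes k}(A)\,e^{64\theta^2k/\gamma}$, as required. ∎

**The game.** Let $K$ be the least multiple of $k$ that is at least $k^2/p_0$. Take $K$ disjoint copies of $(U,\mathcal E)$. Their elements are the facilities, so $F\ge2k$. Each facility is *alive* or *dead*. All start alive, and death is permanent.

A *test* consists of $k$ independent uniform triples from these copies. It is *valid* if they come from distinct copies, which fails with probability at most $k^2/(2K)\le p_0/2$. The reduction draws $R=\lceil2(KN+3)/p_0\rceil$ tests and makes each one a step with no reward. In a valid test, each of its $3k$ facilities dies unless its load is $n$. An invalid test has no effect.

Then come $R$ identical payoff passes, during which states do not change. Split the copies into $K/k$ blocks of size $k$. A pass has one step for each block and each $e\in\mathcal E$. At that step, the living facilities in the block's $k$ copies of $e$ pay $1$ to each user. All other facilities pay $0$.

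Let $H'$ be the number of payoff steps. Then $H'\ge H/2$ and $N\le H\le N^{O(1)}$. In particular, $\delta\le C_0\theta$ for an absolute constant $C_0$.

**Yes instances.** Every valid test contains exactly $k$ facilities from the copies of $I$. If all players use these, the copies of $I$ survive. Every payoff step then has $k$ living facilities that pay. Hence $\mathrm{OPT}/n=kH'$.

**No instances.** For a set $J$ of facilities, let $X_J=|J\cap e|$, where $e$ is uniform among the triples of all copies. Then $\Pr[X_J\ne1]\ge\gamma$.

Suppose $\mathbb EX_J\ge1-\theta$. By Lemma 4, a test is valid and contains more than $k$ members of $J$ with probability at least $p_0/2$. So, except with probability $2^{KN}e^{-Rp_0/2}\le e^{-3}$, every such $J$ has such a test.

At most $k$ facilities can have load $n$ at one step. The set $J$ of survivors therefore always has $\mathbb EX_J<1-\theta$. A player earns at most $K|\mathcal E|\,\mathbb EX_J$ in a pass of $K|\mathcal E|/k$ steps. Her total reward is at most
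$$(1-\theta)kH'\le kH'-\theta kH/2.$$

**Conclusion.** Take $\alpha=1/(4C_0)$. On Yes instances, the assumed learner has expected reward at least $kH'-\theta kH/4$ per player and episode. Simulating it $O(\theta^{-2})$ times distinguishes the two cases with probability at least $2/3$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. For $n=1$, the three regrets coincide. ∎

## D Proof of Theorem 3

A *debate* has bits $x_1,\dots,x_L$ and $m$ Boolean predicates, each depending on at most $D$ bits. Each bit is owned by player 1 or player 2, and the owners set the bits in order with perfect information. Player 1 maximizes the number of satisfied predicates, and player 2 minimizes it. Let $\mathrm{val}$ be the value of this game.

**Fact 2 (Condon et al., 1995).** *There are constants $D$ and $\gamma>0$ for which it is $\mathsf{PSPACE}$-hard to distinguish $\mathrm{val}=m$ from $\mathrm{val}\le(1-\gamma)m$.*

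This is their theorem $\mathsf{PSPACE}=\mathsf{PCD}(\log n,1)$, with one predicate for each random string of the verifier. Let $d_j$ be the number of predicates involving $x_j$. After deleting unused bits, $d_j\ge1$ and $\sum_jd_j\le Dm$.

**Facilities.** Each predicate has $2k$ facilities, called its *records*. There are also $k$ *idle* facilities, which never pay, and $k$ *private* facilities, which only player 2 may use. Let $\mathcal N_j$ be the set of $2kd_j$ records whose predicates involve $x_j$. Split it into halves $\mathcal N_j^0$ and $\mathcal N_j^1$.

**Debate stage.** For each $j=1,\dots,L$, there are four phases of $d_j$ steps, with no rewards. Each record in $\mathcal N_j$ stores its total loads $\ell_1,\dots,\ell_4$ in these phases, each capped at $2$. This requires at most $S_0=3^{4D}$ states. With respect to $j$, we use the following terms for a record in $\mathcal N_j^v$.

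- It *reads* $v$ if $(\ell_1,\ell_2)=(1,0)$, reads $1-v$ if $(\ell_1,\ell_2)=(0,1)$, and reads $0$ otherwise.
- It is *overused* if $\ell_1+\ell_2\ge2$, and *unused* if $\ell_1+\ell_2=0$.
- It is *challenged* if it reads $0$ and $\ell_3>0$, or reads $1$ and $\ell_4>0$.

Define
$$y_{f,j}=2\,\mathbb I\{\text{overused}\}-2\,\mathbb I\{\text{unused}\}-\mathbb I\{\text{challenged}\}+\tfrac12.$$
Let $\sigma_j=1$ if player 1 owns $x_j$, and $\sigma_j=-1$ otherwise. Let $\phi_f\in\{0,1\}$ be the value of the predicate of $f$ on the bits that $f$ reads. The score of $f$ and its normalization are
$$Z_f=\phi_f+\sum_{j:\,f\in\mathcal N_j}\sigma_jy_{f,j},\qquad \zeta_f=\frac{Z_f+3D}{6D+1}\in[0,1].$$
Both depend only on the state of $f$.

**Payoff stage.** States no longer change. Split the records into $2m$ blocks of size $k$, and give each block three steps. In the first two, each record $f$ of the block pays $\zeta_f$ to each user, and each private facility pays $1$. In the third, each record $f$ of the block pays $1-\zeta_f$. All other rewards are zero. The horizon is
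$$H=4\sum_jd_j+6m\le(4D+6)m,$$
which does not depend on $k$.

Let $\zeta=\sum_f\zeta_f$. The most that player 1 can collect is $2km+\zeta$, and the most that player 2 can collect is $6km-\zeta$. Each can collect that amount whatever the other does in this stage. In particular, the two rewards always sum to at most $8km$.

**Honest play.** An *honest* player maintains a sequence of bits $x_1,x_2,\dots$ and chooses her own bits by an optimal deterministic debate strategy. She uses idle facilities whenever no other choice is specified below. Let $w_j$ be the number of records in $\mathcal N_j$ that do not read her $x_j$.

*Case 1: she owns $x_j$.* She uses each record of $\mathcal N_j^{x_j}$ once in phase 1, and each record of $\mathcal N_j^{1-x_j}$ once in phase 2. Then no record is unused, and every record that does not read $x_j$ is overused. The opponent can challenge at most $kd_j$ records that read $x_j$, and at most $w_j$ others. Hence
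$$\sum_{f\in\mathcal N_j}y_{f,j}\ge2w_j-(kd_j+w_j)+kd_j=w_j.$$

*Case 2: the opponent owns $x_j$.* She is idle in phases 1 and 2. The opponent places total load at most $2kd_j=|\mathcal N_j|$ in these phases, so there are at least as many unused records as overused ones. She defines $x_j$ as the majority reading, with ties going to $0$, so $w_j\le kd_j$. In phases 3 and 4 she challenges $kd_j$ records that read $x_j$ and all $w_j$ others. Hence
$$\sum_{f\in\mathcal N_j}y_{f,j}\le-(kd_j+w_j)+kd_j=-w_j.$$

At most $\sum_jw_j$ records misread some bit. So $\sum_f\phi_f$ differs from $2k$ times the number of predicates satisfied by $x$ by at most $\sum_jw_j$. In both cases, the terms $\sigma_jy_{f,j}$ move the total score by at least $w_j$ in the honest player's favor.

It follows that an honest player 1 forces $\sum_fZ_f\ge2k\,\mathrm{val}$, and an honest player 2 forces $\sum_fZ_f\le2k\,\mathrm{val}$. Put
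$$\zeta^*=\frac{2k(\mathrm{val}+3Dm)}{6D+1},\qquad v_1=2km+\zeta^*,\qquad v_2=6km-\zeta^*.$$
Player $i$ can guarantee $v_i$ against every behavior of the opponent. Honest play is Markov: the joint state retains all readings, and her own bits are determined by the earlier bits.

**Conclusion.** Let $\bar V_i$ be the expected average reward of player $i$ under the assumed learner. Comparison with honest play gives $\bar V_i\ge v_i-\epsilon_0kH$ for both players. Since $\bar V_1+\bar V_2\le8km=v_1+v_2$, we have
$$|\bar V_1-v_1|\le\epsilon_0kH.$$
A constant number of simulations therefore estimates $v_1$ within $2\epsilon_0kH$ with probability at least $2/3$.

Take $\epsilon_0=\gamma/\big(3(6D+1)(4D+6)\big)$. The values of $v_1$ in the two cases of Fact 2 differ by at least
$$\frac{2k\gamma m}{6D+1}\ge6\epsilon_0kH.$$
The estimate distinguishes the two cases, so $\mathsf{PSPACE}=\mathsf{BPP}$. ∎
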